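\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathbb H}
\newcommand{\B}{\mathbb B}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\vspace{-1.5cm}The Exact Exponent Between Energy and Wasserstein Distances on a Hilbert Ball, with Applications to Engression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Engression minimizes an energy score, so its training objective controls the Energy Distance $\D$. The known general inequalities that turn this into control of the Wasserstein distance $W_1$ have exponents that vanish as the response dimension $q$ grows. For distributions on the unit ball of a separable Hilbert space, we determine, for every target $P$, the supremum of the exponents $\theta$ such that $W_1(P,Q)\lesssim\D(P,Q)^\theta$ for all $Q$. It equals $2/(\kappa+1)$, where $\kappa$ is a covering dimension of $P$ alone. For targets that are $\beta$-H\"older images of $d$-dimensional sub-exponential noise, with $\beta\le1$ and $k=d/\beta>2$, the largest Wasserstein error compatible with $\D^2\le\Delta$ has exact order $\Delta^{1/(k+1)}\min\{q,\log(1/\Delta)\}^{1/2}$. This holds for small $\Delta$ and all sufficiently large $q$, including $q=\infty$. For bounded responses and H\"older generators we deduce Wasserstein rates for Engression whose exponents and constants are free of $q$. We also obtain a chain rule for Reverse Markov Engression with Lipschitz fitted transitions.
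\end{abstract}

\section{Introduction}

Conditional generative models describe the law of a response by a map applied to covariates and random noise. They are often used for responses with very many coordinates, such as images, climate fields and curves. Engression \citep{shen2025engression} fits the map by minimizing the energy score, and Reverse Markov Engression \citep{shen2025reverse} composes several maps fitted in this way.

\citet{huang2026} proved finite-sample bounds for both methods in the Energy Distance $\D$. Related work treats scalar responses \citep{chai2026}, compositional generators \citep{chen2026}, sufficient dimension reduction \citep{tan2026}, and minimax estimation under multivariate scoring rules \citep{kunkel2026}. \citet{huang2026} stress that the inequality $\D^2\le2W_1$ goes in one direction only. The stepwise Wasserstein accuracy assumed by \citet{shen2025reverse} is therefore not an evident consequence of training. They work around this with a stability condition in a reproducing kernel Hilbert space, and they list low-dimensional structure and functional responses as open directions. Behind all three issues lies one question: how accurate must a generator be once its Energy Distance to the target is small?

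The available answers deteriorate with the response dimension $q$. For general compactly supported distributions on $\R^q$, $W_1$ is bounded by a power of $\D$ with exponent of order $1/q$ \citep{modeste2024,hertrich2024}. Such a decay cannot be avoided for kernel distances without further assumptions \citep{vayer2023}. Better comparisons are known when both distributions have smooth densities \citep{vayer2023,gerber2023}. There are also interpolation inequalities between H\"older integral probability metrics when both distributions have smooth densities on submanifolds \citep{stephanovitch2024}. A fitted network need not have such a density. Moreover, in some high-dimensional regimes the Energy Distance detects little beyond means and total variances \citep{chakraborty2021}. To our knowledge, no converse inequality was known that is uniform in $q$ and assumes low dimension of the target only.

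Two difficulties stand in the way. First, Fourier proofs pass from an $L^2$ norm to an $L^1$ norm through the volume of the support, which costs a factor exponential in $q$. Second, the fitted distribution may put mass anywhere, so one cannot work in coordinates on the support of the target. We resolve both by replacing volume with rank. A Gaussian kernel discrepancy is the Hilbert--Schmidt distance between two positive operators of trace one. To compare it with a total variation distance, it suffices that one of the two operators has approximately low rank.

The paper makes three contributions, all for distributions on the unit ball of a separable Hilbert space.

First, we identify the exponent for every target. A covering condition of order $k$ on $P$ gives $W_1(P,Q)\lesssim\D(P,Q)^{2/(k+1)}$ for all $Q$, up to logarithms and uniformly in $q$. Conversely, this inequality without logarithms implies the covering condition (Theorem~\ref{thm:exponent}).

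Second, we determine the cost of the ambient dimension. For $\beta$-H\"older generators with noise dimension $d>2\beta$, where $\beta\le1$, it is the factor $\min\{q,\log(1/\D^2)\}^{1/2}$. A construction from linear codes shows that this factor is necessary for small $\D$ and large $q$ (Theorem~\ref{thm:sharp}).

Third, we apply these inequalities to targets with H\"older generators. We obtain Wasserstein rates for neural Engression that hold for functional responses. Without covariates, and for $d>2\beta$, we find the exact worst-case rate over correctly specified model classes. For Reverse Markov Engression with Lipschitz fitted transitions, we bound the final error by the stepwise excess risks (Theorems~\ref{thm:network}--\ref{thm:reverse}).

\section{Engression and Reverse Markov Learning in Hilbert Space}

Let $\Hs$ be a separable real Hilbert space of dimension $q\in\{1,2,\ldots,\infty\}$, with closed unit ball $\B$. For distributions $P,Q$ with finite first moments, put
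\[
\D^2(P,Q)=2\E\|U-V\|-\E\|U-U'\|-\E\|V-V'\|,
\]
where $U,U'\sim P$ and $V,V'\sim Q$ are independent. Then $\D$ is a metric \citep{lyons2013}. The distance $W_1(P,Q)$ is the infimum of $\E\|U-V\|$ over couplings, or equivalently the supremum of $\int f\,d(P-Q)$ over $1$-Lipschitz $f$. Since $y\mapsto\int\|y-y'\|\,d(Q-P)(y')$ is $2$-Lipschitz, $\D^2\le2W_1$.

Let $X\in\R^p$ be a covariate and $Y\in\Hs$ a response. A generator is a map $g:\R^p\times\R^d\to\Hs$. We write $P_g(\cdot\mid x)$ for the law of $g(x,\eps)$, where the noise $\eps$ has a prescribed law and is independent of $(X,Y)$. The true conditional law is $P_{g^*}(\cdot\mid x)$. With $\eps'$ an independent copy of $\eps$, the Engression risk and its excess are
\begin{gather*}
\mathcal L(g)=\E\Big\{\|Y-g(X,\eps)\|-\tfrac12\|g(X,\eps)-g(X,\eps')\|\Big\},\\
\mathcal L(g)-\mathcal L(g^*)=\tfrac12\,\E_X\D^2\big(P_g(\cdot\mid X),P_{g^*}(\cdot\mid X)\big).
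\end{gather*}
Given $n\ge2$ independent observations and $m\ge2$ independent noise draws for each, the empirical risk is
\[
\hat{\mathcal L}(g)=\frac1{nm(m-1)}\sum_{i=1}^n\sum_{j\ne j'}
\Big\{\|Y_i-g(X_i,\eps_{ij})\|-\tfrac12\|g(X_i,\eps_{ij})-g(X_i,\eps_{ij'})\|\Big\}.
\]
Estimators are assumed measurable. In expressions such as $\E\,W_1(P_{\hat g},P_{g^*})$, both laws are conditional on a new covariate $X$, and the expectation is over $X$ and the training randomness.

Reverse Markov learning starts from a process $Y^0=Y,Y^1,\ldots,Y^S$ for which the law of $Y^S$ given $X$ is known. At step $s$, Engression fits a generator $\hat g_{(s)}(x,y,\eps_s)$ to the law $P_{g^*_{(s)}}(\cdot\mid x,y)$ of $Y^{s-1}$ given $(X,Y^s)=(x,y)$. The sampler draws from the known terminal law and applies $\hat g_{(S)},\ldots,\hat g_{(1)}$ with independent noise.

\section{Comparison Inequalities and Theoretical Results}

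The following condition is in force for all the theorems. Other radii follow by scaling, since $W_1$ and $\D^2$ are both homogeneous of degree one.

\begin{condition}\label{c:bounded}
All responses, intermediate states and generator outputs lie in $\B$, and the distributions being compared are supported on $\B$.
\end{condition}

\subsection{From Energy Distance to Wasserstein Distance}

For $r,w\in(0,1]$, let $N_P(r,w)$ be the smallest size of a nonempty set $A\subset\B$ with $P\{y:\dist(y,A)>r\}\le w$. These covering numbers are finite, and they were used by \citet{dudley1969} and \citet{weed2019} to study empirical measures. For $k\ge1$ consider the condition
\begin{equation}\label{eq:cover}
N_P(r,w)\le a\,r^{-k}w^{1-k}\qquad\text{for all }r,w\in(0,1].
\end{equation}
Let $\kappa(P)\in[1,\infty]$ be the infimum of those $k\ge1$ for which \eqref{eq:cover} holds with some finite $a$.

\begin{theorem}\label{thm:exponent}
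Let $P$ be a distribution on $\B$ and let $k\ge1$.

(a) If \eqref{eq:cover} holds, then every $Q$ on $\B$ with $\D^2(P,Q)\le\Delta$, where $0<\Delta\le1/2$, satisfies
\[
W_1(P,Q)\le C\,\Delta^{1/(k+1)}\{\log(1/\Delta)\}^{k+1}.
\]
The constant $C$ depends only on $a$ and $k$.

(b) If $W_1(P,Q)\le b\,\D(P,Q)^{2/(k+1)}$ for every $Q$ supported on $\supp P$, then \eqref{eq:cover} holds with $a$ depending only on $b$ and $k$.

(c) With the convention $\sup\emptyset=0$,
\[
\sup\Big\{\theta>0:\ \sup_{Q\ne P}\frac{W_1(P,Q)}{\D(P,Q)^\theta}<\infty\Big\}=\frac2{\kappa(P)+1}.
\]
\end{theorem}

\begin{remark}
If $\supp P$ has upper box dimension $k$, then $\kappa(P)\le\max(1,k)$. If $P$ gives mass $O(r^k)$ to every ball of radius $r$, then $\kappa(P)\ge k$. Thus $\kappa(P)=k$ for a bounded density on a compact smooth submanifold of dimension $k\ge1$. Nothing beyond boundedness is assumed of $Q$.

For finite $q$ the theorem also applies to the sliced Wasserstein distance $SW_1$. Writing the norm as an average of one-dimensional projections gives $\D^2\le Cq^{1/2}SW_1$. Part (a) therefore replaces the exponent $1/(q+1)$ in the inequality of \citet{bonnotte2013} by $1/(k+1)$, up to logarithms.
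\end{remark}

We next specialize to targets produced by a regular generator.

\begin{condition}\label{c:generator}
There are $\beta\in(0,1]$ and $L\ge2$ such that $P$ is the law of $g(\eps)$, where $g:\R^d\to\B$ satisfies $\|g(u)-g(u')\|\le L\|u-u'\|^\beta$ and each coordinate of $\eps$ satisfies $\Prob(|\eps_j|>t)\le2e^{-t/L}$ for $t>0$.
\end{condition}

Under Condition~\ref{c:generator} we set $k=d/\beta$, $\omega(0)=0$ and, for $0<\Delta\le1/2$,
\[
\omega(\Delta)=\Delta^{1/(k+1)}\times
\begin{cases}
\min\{q,\log(1/\Delta)\}^{1/2},&k>2,\\
\{\log(1/\Delta)\}^{4},&1\le k\le2.
\end{cases}
\]
In the rest of this section, the positive constants $c,C,q_0,\Delta_0,n_0$ depend only on $d,\beta,L$, and in Theorem~\ref{thm:network} on $p$. They never depend on $q$.

\begin{theorem}\label{thm:sharp}
(a) If $P$ satisfies Condition~\ref{c:generator}, then for every $Q$ on $\B$ and every $0<\Delta\le1/2$,
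\begin{equation}\label{eq:transfer}
W_1(P,Q)\le C\,\omega(\Delta)\big\{1+\D^2(P,Q)/\Delta\big\}.
\end{equation}

(b) Let $q_0\le q\le\infty$ and $0<\Delta\le\Delta_0$. There are $P^+$ and $P^-$, both satisfying Condition~\ref{c:generator} with noise uniform on $[0,1]^d$, such that $\D^2(P^+,P^-)\le\Delta$ and
\begin{equation}\label{eq:separation}
P^-\Big[y:\ \dist(y,\supp P^+)\ge c\,\Delta^{1/(k+1)}\min\{q,\log(1/\Delta)\}^{1/2}\Big]\ge4^{-d}.
\end{equation}
Hence, for $k>2$ and these $q$ and $\Delta$, the supremum of $W_1(P,Q)$ over $P$ satisfying Condition~\ref{c:generator} and $Q$ with $\D^2(P,Q)\le\Delta$ is of exact order $\omega(\Delta)$.
\end{theorem}

\begin{remark}
For $k>2$, additional response coordinates stop mattering once $q$ exceeds $\log(1/\Delta)$. Generators with bounded derivatives are covered by $\beta=1$. More smoothness of the target generator cannot improve the exponent, because the uniform law on a $d$-dimensional cube has $\kappa=d$. Our bounds on size and regularity refer to the norm of $\Hs$. Coordinatewise bounds, as in \citet{huang2026}, give the same exponent after rescaling by a multiple of $q^{1/2}$.
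\end{remark}

\subsection{Single-step Engression}

Inequality \eqref{eq:transfer} is affine in $\D^2$, so it can be averaged. Suppose $P_{g^*}(\cdot\mid x)$ satisfies Condition~\ref{c:generator} for every $x$. Then any fitted generator satisfies, for $0\le\Delta\le1/2$,
\begin{equation}\label{eq:calibration}
\E\{\mathcal L(\hat g)-\mathcal L(g^*)\}\le\Delta
\quad\Longrightarrow\quad
\E\,W_1(P_{\hat g},P_{g^*})\le C\,\omega(\Delta).
\end{equation}
To use this for functional responses, we need an excess-risk bound that is itself free of $q$.

\begin{condition}\label{c:network}
Fix a ReLU architecture whose last hidden layer has units $\phi_{\vartheta,1},\ldots,\phi_{\vartheta,W}$, where $\vartheta$ collects the hidden weights. The class $\mathcal G$ consists of the $\B$-valued maps $v_0+\sum_j\phi_{\vartheta,j}(x,\eps)v_j$ with $v_j\in\Hs$. The class $\mathcal F$ of networks with the same architecture and one real output has pseudo-dimension $V\ge1$. The estimator $\hat g\in\mathcal G$ minimizes $\hat{\mathcal L}$ over $\mathcal G$ to within $1/n$.
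\end{condition}

\begin{theorem}\label{thm:network}
Under Condition~\ref{c:network}, with an absolute constant $C_0$,
\begin{equation}\label{eq:oracle}
\E\{\mathcal L(\hat g)-\mathcal L(g^*)\}\le\inf_{g\in\mathcal G}\E\|g(X,\eps)-g^*(X,\eps)\|+C_0\Big(\frac{V\log n}{n}\Big)^{1/2}.
\end{equation}
Suppose also that $X\in[0,1]^p$, that the noise is as in Condition~\ref{c:generator}, and that $g^*$ is $\beta$-H\"older in $(x,\eps)$ with constant $L$, where $\beta\le1$. For $n\ge n_0$ there is an architecture whose hidden layers do not depend on $q$ such that
\[
\E\,\D^2(P_{\hat g},P_{g^*})\le C\Delta_n,\qquad
\E\,W_1(P_{\hat g},P_{g^*})\le C\omega(\Delta_n),\qquad
\Delta_n=n^{-\frac{\beta}{p+d+2\beta}}(\log n)^{1+d/2}.
\]
\end{theorem}

\begin{remark}
The power of $n$ in $\Delta_n$ is the one obtained by \citet{huang2026} for fixed $q$. What is new is the uniformity in $q$ and the Wasserstein conclusion. We do not claim that either rate is minimax; see \citet{park2026} for minimax conditional estimation under Wasserstein loss. Any sharper excess-risk bound can be inserted in \eqref{eq:calibration}.
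\end{remark}

Without covariates, no restriction on the size of the model is needed. Let $P_n$ be the empirical law of $n$ independent draws from $P$. When the noise is integrated out exactly, the empirical risk of a distribution $Q$ is $\D^2(P_n,Q)/2$ plus a term free of $Q$. Engression over a class $\mathcal Q$ of distributions on $\B$ then returns $\hat Q\in\arg\min_{Q\in\mathcal Q}\D(P_n,Q)$.

\begin{theorem}\label{thm:classfree}
If $P$ satisfies Condition~\ref{c:generator} and $P\in\mathcal Q$, then every such minimizer satisfies $\E\,W_1(\hat Q,P)\le C\omega(1/n)$. If $k>2$, $q\ge q_0$ and $n\ge n_0$, there are such $P$ and $\mathcal Q$, depending on $n$, for which a minimizer exists and every minimizer satisfies $\E\,W_1(\hat Q,P)\ge c\,\omega(1/n)$.
\end{theorem}

\begin{remark}
For $k>2$, the best guarantee valid for all correctly specified classes is thus of order $n^{-1/(k+1)}\min(q,\log n)^{1/2}$. On a set with covering numbers $O(r^{-k})$, the empirical measure itself attains $n^{-1/k}$ \citep{dudley1969,weed2019}. In the worst case, fitting by the energy score costs one intrinsic dimension and the square root of a logarithm.
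\end{remark}

\subsection{Reverse Markov Engression}

Let $\mathcal L_s$ be the Engression risk at step $s$, with response $Y^{s-1}$ and covariate $(X,Y^s)$. In this subsection $P_{\hat g}(\cdot\mid x)$ is the output law of the fitted chain.

\begin{condition}\label{c:reverse}
Every true transition law $P_{g^*_{(s)}}(\cdot\mid x,y)$ satisfies Condition~\ref{c:generator}. There are constants $M_s$ such that, for all $x,y,y'$, the fitted generators satisfy
\[
\E_{\eps_s}\|\hat g_{(s)}(x,y,\eps_s)-\hat g_{(s)}(x,y',\eps_s)\|\le M_s\|y-y'\|.
\]
\end{condition}

\begin{theorem}\label{thm:reverse}
Suppose Condition~\ref{c:reverse} holds and $\E\{\mathcal L_s(\hat g_{(s)})-\mathcal L_s(g^*_{(s)})\}\le\Delta_s\le1/2$ for each $s$. Then
\[
\tfrac12\,\E\,\D^2(P_{\hat g},P_{g^*})\le\E\,W_1(P_{\hat g},P_{g^*})\le C\sum_{s=1}^S\Big(\prod_{j<s}M_j\Big)\omega(\Delta_s).
\]
If $k>2$, $q\ge q_0$ and $0<\Delta\le\Delta_0$, there are a two-step process and generators satisfying Condition~\ref{c:reverse}, with $M_1\le1$, $\Delta_1=0$ and $\Delta_2=\Delta$, whose final errors $\D^2$ and $W_1$ are both at least $c\,\omega(\Delta)$.
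\end{theorem}

\begin{remark}
Propagating Wasserstein errors through Lipschitz maps is standard, and \citet{shen2025reverse} analyze the chain in terms of stepwise Wasserstein errors. Theorem~\ref{thm:reverse} derives that stepwise control from the training objective. It does not use the kernel stability assumption in Condition~7 of \citet{huang2026}. The price is a Lipschitz requirement on the fitted maps and the power $1/(k+1)$, which the example shows to be necessary when $k>2$. The excess risks $\Delta_s$ may still depend on $q$, because the state is an input. The gain over ambient bounds also requires transitions driven by low-dimensional noise.
\end{remark}

\section{Conclusion and discussion}

For bounded responses, the power of the Energy Distance that controls the Wasserstein distance is determined by a covering dimension of the target. Under \eqref{eq:cover}, the ambient dimension costs at most logarithmic factors, whatever the fitted distribution is. Energy-score training therefore gives Wasserstein guarantees for high-dimensional and functional responses of low intrinsic dimension.

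Several questions remain. We have not found the exact logarithmic factor for $k\le2$. For $W_2$, the inequality $W_2^2\le2W_1$ on $\B$ gives a bound free of $q$, but we do not determine the best exponent. Finally, \eqref{eq:calibration} uses only the value of the excess risk, and particular architectures may attain faster Wasserstein rates.

\appendix
\section*{Supplementary Material}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{A multiscale inequality}

For a finite signed measure $\nu$ on a Euclidean space, define the Gaussian kernel norm by
\[
\|\nu\|_\sigma^2=\iint e^{-\|x-y\|^2/(4\sigma^2)}\,d\nu(x)\,d\nu(y).
\]
Since $\int_0^\infty\{1-e^{-t^2/(4\sigma^2)}\}\,d\sigma=\sqrt\pi\,t/2$ for $t\ge0$, Fubini's theorem gives
\begin{equation}\label{eq:mixture}
\int_0^\infty\|P-Q\|_\sigma^2\,d\sigma=\frac{\sqrt\pi}2\,\D^2(P,Q).
\end{equation}
For distributions on $\R^\ell$, let $\gamma_\sigma=N(0,\sigma^2I_\ell)$ and
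\[
T_\sigma(P,Q)=\sup_E\{(P*\gamma_\sigma)(E)-(Q*\gamma_\sigma)(E)\},
\]
where $E$ ranges over Borel sets. This total variation distance is nonincreasing in $\sigma$. Let $\overline W$ be the transport distance for the metric $\min(\|x-y\|,2)$. By duality, $\overline W(P,Q)$ is the supremum of $\int f\,d(P-Q)$ over $1$-Lipschitz $f$ with values in $[0,2]$.

The first lemma is the main step. It adapts the comparison of trace and Hilbert--Schmidt distances when one of two density operators has low rank \citep{coles2019}. The representation of distributions by such operators is studied by \citet{bach2023}.

\begin{lemma}\label{lem:rank}
Let $P,Q$ be distributions on $\R^\ell$, let $A\subset\R^\ell$ be finite and nonempty, and let $0<\delta\le2$. For every $\sigma>0$,
\[
T_\sigma(P,Q)\le(2|A|)^{1/2}\|P-Q\|_\sigma+P\{\dist(\cdot,A)>2\delta\}+\frac{\delta}{\sigma^2}\min\{\delta,\overline W(P,Q)\}.
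\]
\end{lemma}

\begin{proof}
Put $\nu=P-Q$, and let $\psi_x\in L^2(\R^\ell)$ be the square root of the $N(x,\sigma^2I_\ell)$ density. Then
\[
\langle\psi_x,\psi_y\rangle=e^{-\|x-y\|^2/(8\sigma^2)},\qquad\|\psi_x-\psi_y\|\le\frac{\|x-y\|}{2\sigma}.
\]
In particular, the operator $\int\psi_x\otimes\psi_x\,d\nu(x)$ has Hilbert--Schmidt norm $\|\nu\|_\sigma$.

Fix a Borel set $E$, and write $1_E$ for multiplication by its indicator. Let $\Pi$ be the orthogonal projection onto the span of $\{\psi_a:a\in A\}$, and let $\Pi^\perp=I-\Pi$. Define
\[
K=1_E-\Pi^\perp1_E\Pi^\perp=\Pi1_E+\Pi^\perp1_E\Pi,\qquad R(x)=\|1_E\Pi^\perp\psi_x\|^2.
\]
The two summands of $K$ are contractions of rank at most $|A|$ with orthogonal ranges, so $\|K\|_{\rm HS}^2\le2|A|$. By Cauchy--Schwarz,
\[
(\nu*\gamma_\sigma)(E)=\int\langle\psi_x,K\psi_x\rangle\,d\nu(x)+\int R\,d\nu\le(2|A|)^{1/2}\|\nu\|_\sigma+\int R\,d\nu.
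\]

The function $R^{1/2}$ takes values in $[0,1]$, vanishes on $A$, and is $1/(2\sigma)$-Lipschitz. Let $R_0=\min(R,\delta^2/\sigma^2)$. Then $0\le R-R_0\le1\{\dist(\cdot,A)>2\delta\}$. Since $Q$ is a positive measure,
\[
\int R\,d\nu\le P\{\dist(\cdot,A)>2\delta\}+\int R_0\,d\nu.
\]
Finally, $\sigma^2R_0/\delta$ is $1$-Lipschitz with values in $[0,\delta]$. Its integral against $\nu$ is at most $\min\{\delta,\overline W(P,Q)\}$.
\end{proof}

The next lemma is a dyadic form of the usual heat-smoothing argument; compare \citet{bobkov2021}.

\begin{lemma}\label{lem:heat}
For distributions $P,Q$ on $\R^\ell$ and $0<\tau\le1$,
\[
\overline W(P,Q)\le4\sqrt\ell\,\tau+8\sqrt\ell\int_\tau^2T_\sigma(P,Q)\,d\sigma.
\]
\end{lemma}

\begin{proof}
Let $f$ be $1$-Lipschitz with values in $[0,2]$, and put $f_\sigma=f*\gamma_\sigma$ and $\nu=P-Q$. Then $\|f-f_\sigma\|_\infty\le\sqrt\ell\,\sigma$. Since $f_\sigma-f_{2\sigma}=(f-f_{\sqrt3\sigma})*\gamma_\sigma$,
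\[
\int(f_\sigma-f_{2\sigma})\,d\nu\le4\sqrt\ell\,\sigma T_\sigma.
\]
Put $\sigma_j=2^{j+1}\tau$, and let $J\ge0$ be the first index with $\sigma_J\ge1$, so that $\sigma_J\le2$. We have $\int(f-f_{\sigma_0})\,d\nu\le4\sqrt\ell\,\tau$ and $\int f_{\sigma_J}\,d\nu\le2T_{\sigma_J}$. Telescoping gives
\[
\int f\,d\nu\le4\sqrt\ell\,\tau+4\sqrt\ell\sum_{j=0}^J\sigma_jT_{\sigma_j}.
\]
By monotonicity, $\sigma_jT_{\sigma_j}\le2\int_{\sigma_j/2}^{\sigma_j}T_\sigma\,d\sigma$, and the claim follows.
\end{proof}

We now reduce the dimension by a random projection, as in \citet{johnson1984}.

\begin{lemma}\label{lem:master}
Let $q<\infty$, let $P,Q$ be distributions on $\B$, and let $0<\tau\le1$. Put
\[
\ell=\min\big\{q,\lceil\log_2(2N_P(\tau,\tau)/\tau)\rceil\big\}.
\]
There is a number $\xi\in[0,2]$ with $W_1(P,Q)\le4\xi+17\tau$ and the following property. For all measurable $\delta,w:[\tau,2]\to(0,1]$ and every measurable $N(\sigma)\ge N_P(\delta(\sigma),w(\sigma))$,
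\begin{equation}\label{eq:master}
\xi\le8\sqrt\ell\,\bigg[3\tau+\D(P,Q)\Big\{2\int_\tau^2N(\sigma)\,d\sigma\Big\}^{1/2}
+\int_\tau^2\Big\{w(\sigma)+\frac{\delta(\sigma)}{\sigma^2}\min(\delta(\sigma),\xi)\Big\}d\sigma\bigg].
\end{equation}
\end{lemma}

\begin{proof}
If $\ell=q$, let $\Gamma$ be the identity. Otherwise let $\Gamma$ be an $\ell\times q$ matrix with independent $N(0,1/\ell)$ entries. In both cases $\E\|\Gamma x\|=c_\Gamma\|x\|$ for a constant $c_\Gamma\le1$, and
\begin{equation}\label{eq:jl}
\Prob(\|\Gamma x\|<\|x\|/4)\le\tau/N_P(\tau,\tau),\qquad\Prob(\|\Gamma x\|>2\|x\|)\le\tau.
\end{equation}
In the Gaussian case this follows from the chi-squared Chernoff bound $(te^{1-t})^{\ell/2}$, which is at most $2^{-\ell}$ for $t=1/16$ and for $t=4$. Write $\Gamma P$ for the image of $P$, and put $\xi=\E\,\overline W(\Gamma P,\Gamma Q)$.

Let $A$ attain $N_P(\tau,\tau)$, and let $P'$ be the image of $P$ under a nearest-point map to $A$. The mean displacement is at most $3\tau$, so $W_1(P,P')\le3\tau$ and $\E\,\overline W(\Gamma P,\Gamma P')\le3\tau$. Call $y$ bad if $\|\Gamma(y-a)\|<\|y-a\|/4$ for some $a\in A$. By \eqref{eq:jl}, $\E\,Q(\text{bad})\le\tau$. For $a\in A$ and $y\in\B$,
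\[
\|a-y\|\le4\min(\|\Gamma a-\Gamma y\|,2)+2\cdot1\{y\text{ is bad}\}.
\]
Lift an optimal coupling of $\Gamma P'$ and $\Gamma Q$ to a coupling of $P'$ and $Q$, integrate this inequality, and average over $\Gamma$. The result is $W_1(P',Q)\le4(\xi+3\tau)+2\tau$, which proves the first claim.

For each $\sigma$, apply Lemma~\ref{lem:rank} to $\Gamma P$, $\Gamma Q$ and the image of a set attaining $N_P(\delta(\sigma),w(\sigma))$. With the second bound in \eqref{eq:jl}, this gives
\[
\E\,T_\sigma(\Gamma P,\Gamma Q)\le\big\{2N(\sigma)\,\E\|\Gamma P-\Gamma Q\|_\sigma^2\big\}^{1/2}+w(\sigma)+\tau+\frac{\delta(\sigma)}{\sigma^2}\min(\delta(\sigma),\xi).
\]
Since $\D^2$ is linear in the distances, $\E\,\D^2(\Gamma P,\Gamma Q)=c_\Gamma\D^2(P,Q)$. By \eqref{eq:mixture}, $\int_0^\infty\E\|\Gamma P-\Gamma Q\|_\sigma^2\,d\sigma\le\D^2(P,Q)$. Lemma~\ref{lem:heat} and Cauchy--Schwarz in $\sigma$ now yield \eqref{eq:master}.
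\end{proof}

\subsection{Proofs of Theorems~\ref{thm:exponent}(a) and \ref{thm:sharp}(a)}

To bound $W_1(P,Q)$ when $\D^2(P,Q)\le\Delta$, it suffices to treat $q<\infty$ under the weaker assumption $\D^2(P,Q)\le2\Delta$. Indeed, when $q=\infty$ we project onto the first $j$ vectors of an orthonormal basis. This does not increase $N_P$, and both distances converge as $j\to\infty$ by dominated convergence.

Put $\tau=\Delta^{1/(k+1)}$ and $\Lambda=\log(2/\tau)$. Then $\log2\le\Lambda\le2\log(1/\Delta)$ and
\begin{equation}\label{eq:balance}
\D(P,Q)\,\tau^{(1-k)/2}\le\sqrt2\,\tau.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(a)]
By \eqref{eq:cover}, the integer $\ell$ in Lemma~\ref{lem:master} is at most $C\Lambda$. Put $\eta=1/(16\sqrt\ell\,\Lambda)$, which is less than $1/2$, and choose
\[
\delta(\sigma)=\eta\sigma,\qquad w(\sigma)=\tau/\sigma,\qquad N(\sigma)=a\eta^{-k}\tau^{1-k}/\sigma.
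\]
Then $\int_\tau^2N=a\eta^{-k}\tau^{1-k}\Lambda$ and $\int_\tau^2w=\tau\Lambda$. The term containing $\xi$ contributes at most $8\sqrt\ell\,\eta\Lambda\xi=\xi/2$ to the right side of \eqref{eq:master}. Moving it to the left and using \eqref{eq:balance},
\begin{equation}\label{eq:polylog}
\xi\le16\sqrt\ell\,\tau\big\{3+2(a\eta^{-k}\Lambda)^{1/2}+\Lambda\big\}.
\end{equation}
This is at most $C\tau\Lambda^{1+3k/4}$, and $W_1(P,Q)\le4\xi+17\tau$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
The noise lies in the cube of half-width $L\log(2d/w)$ with probability at least $1-w$. Covering this cube by balls of radius $(r/L)^{1/\beta}$ shows that
\[
N_P(r,w)\le Cr^{-k}\{\log(e/w)\}^d.
\]
In particular, $\ell\le\min(q,C\Lambda)$. We first show that $\D^2(P,Q)\le\Delta$ implies $W_1(P,Q)\le C\omega(\Delta)$.

Suppose $k\le2$, so that $d\le2$. The preceding proof uses only values $w\ge\tau/2$, so \eqref{eq:polylog} holds with $a=C\Lambda^d$. Hence $\xi\le C\tau\Lambda^{1+3k/4+d/2}\le C\tau\Lambda^4$.

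Suppose $k>2$. Fix $\alpha\in(1/k,1/2)$, and choose
\[
\delta(\sigma)=\tfrac12\tau(\sigma/\tau)^\alpha,\qquad w(\sigma)=(\tau/\sigma)^2,\qquad N(\sigma)=C\delta(\sigma)^{-k}[\log\{e/w(\sigma)\}]^d.
\]
Here $\delta(\sigma)\le\sigma/2\le1$. Substituting $\sigma=\tau t$,
\begin{align*}
\int_\tau^2N\,d\sigma&\le C\tau^{1-k}\int_1^\infty t^{-k\alpha}(1+2\log t)^d\,dt\le C\tau^{1-k},\\
\int_\tau^2(w+\delta^2/\sigma^2)\,d\sigma&\le\tau\int_1^\infty(t^{-2}+t^{2\alpha-2})\,dt\le C\tau.
\end{align*}
By \eqref{eq:master} and \eqref{eq:balance}, $\xi\le C\sqrt\ell\,\tau\le C\omega(\Delta)$.

It remains to treat $t=\D^2(P,Q)>\Delta$. The ratio $\omega(t)/t$ is nonincreasing on $(0,1/2]$ and bounded below by a positive absolute constant. If $t\le1/2$, then $W_1\le C\omega(t)\le C\omega(\Delta)t/\Delta$. If $t>1/2$, then $W_1\le2\le4t\le C\omega(\Delta)t/\Delta$. This proves \eqref{eq:transfer}. Taking expectations gives \eqref{eq:calibration}, where the case $\Delta=0$ follows by a limit.
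\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exponent}(b) and (c)}

\begin{proof}[Proof of (b)]
Fix $w\in(0,1]$, and call a distribution $\mu$ admissible if $w\mu\le P$. For such $\mu$, let $e_n=\inf_{|A|\le n}\int\dist(y,A)\,d\mu(y)$. We bound $e_n$ by stratified sampling, a classical device for distance energies; see \citet{stolarsky1973}.

Take a set $A=\{a_j\}$ of at most $n$ points, and partition $\B$ into its nearest-point cells. In a cell of mass $p_j>0$, draw $n_j=\lceil np_j\rceil$ independent points from the conditional law, and give each the weight $p_j/n_j$. The resulting distribution $\hat\mu$ has at most $2n$ atoms. Cross terms between different draws have mean zero. So, with $U_j,U_j'$ independent draws from cell $j$,
\[
\E\,\D^2(\mu,\hat\mu)=\sum_j\frac{p_j^2}{n_j}\E\|U_j-U_j'\|\le\frac2n\int\dist(y,A)\,d\mu(y).
\]
The distribution $Q=P-w\mu+w\hat\mu$ is supported on $\supp P$. It satisfies $\D^2(P,Q)=w^2\D^2(\mu,\hat\mu)$ and, by duality, $W_1(P,Q)=wW_1(\mu,\hat\mu)\ge we_{2n}$. The hypothesis therefore gives
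\[
(we_{2n})^{k+1}\le2b^{k+1}w^2e_n/n.
\]
For $u_n=e_n(nw^{k-1})^{1/k}$ this implies $u_{2n}^{k+1}\le8b^{k+1}u_n$. Since $u_1\le1$, induction shows that $u_n\le u^*:=\max\{1,(8b^{k+1})^{1/k}\}$ whenever $n$ is a power of two.

Fix $0<r\le1/5$. Let $n$ be the least power of two exceeding $(2u^*/r)^kw^{1-k}$, so that $e_n<r/2$. By Markov's inequality,
\begin{equation}\label{eq:heavy}
\text{every admissible $\mu$ gives mass at least $1/(2n)$ to some closed ball of radius $r$.}
\end{equation}
Put $t=w/(4n)$. Choose a maximal family $x_1,\ldots,x_J$ in $\Hs$, with pairwise distances greater than $4r$, such that each closed ball $B(x_j,r)$ has $P$-mass at least $t$.

If $J\ge4n$, the average of the conditional laws of $P$ on the first $4n$ balls is admissible. A ball of radius $r$ meets at most one of them, which contradicts \eqref{eq:heavy}. Thus $J<4n$.

Let $F$ be the complement of $\bigcup_jB(x_j,5r)$. By maximality, every ball of radius $r$ that meets $F$ has $P$-mass less than $t$. If $P(F)>w$, then $P(\cdot\mid F)$ is admissible and again contradicts \eqref{eq:heavy}. Projecting the centers onto $\B$ does not increase their distances to points of $\B$. We conclude that
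\[
N_P(5r,w)\le4n\le8(2u^*/r)^kw^{1-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
By (a), the ratio is bounded for every $\theta<2/\{\kappa(P)+1\}$. Conversely, suppose that it is bounded for some $\theta>0$. Choose $y\in\B$ with $P\ne\delta_y$. Along $Q=(1-t)P+t\delta_y$, both $W_1$ and $\D$ are positive multiples of $t$, so $\theta\le1$. Hence $\theta=2/(k+1)$ for some $k\ge1$, and (b) gives $\kappa(P)\le k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}

We first find two well-separated sets of unit vectors in $\R^\ell$ that Gaussian kernels can barely distinguish at bandwidths much above $\ell^{-1/2}$. The tools are the Gilbert--Varshamov argument and the MacWilliams identity \citep{macwilliams1977}.

\begin{lemma}\label{lem:code}
Let $k\ge1$, let $\ell\ge\max\{40,10(k+2)\}$ be even, and put $M=2^{\ell/2-1}$. There are unit vectors $v_1^\pm,\ldots,v_M^\pm\in\R^\ell$, with $\langle v_i^+,v_j^-\rangle\le4/5$ for all $i,j$, such that $\lambda=M^{-1}\sum_i(\delta_{v_i^+}-\delta_{v_i^-})$ satisfies
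\[
\int_0^\infty\sigma^k\|\lambda\|_\sigma^2\,d\sigma\le C_kM^{-1}\ell^{-(k+1)/2}.
\]
\end{lemma}

\begin{proof}
Write $|c|$ for the Hamming weight of $c\in\mathbb F_2^\ell$. At most $2^{0.47\ell}$ words have weight at most $\ell/10$. A uniformly random subspace of dimension $\ell/2$ contains a given nonzero word with probability at most $2^{-\ell/2}$. So there is such a subspace $\mathcal C$ whose nonzero words all have weight greater than $\ell/10$.

For $y\in\mathbb F_2^\ell$, $x>0$ and $t=e^{-1/x^2}$, Poisson summation gives
\[
F_y(x):=\sum_{c\in\mathcal C}(-1)^{y\cdot c}t^{|c|}=2^{-\ell/2}\sum_{z\in y+\mathcal C^\perp}(1+t)^{\ell-|z|}(1-t)^{|z|}.
\]
The second expression is nonnegative, and the first has mean one when $y$ is uniform. Put $x_0=2^{10}$. By Markov's inequality, $\int_0^{x_0}x^kF_y(x)\,dx\le2x_0^{k+1}$ with probability at least $1/2$. The coset $y+\mathcal C^\perp$ contains a word of weight at most $\ell/10$ with probability at most $2^{-0.03\ell}<1/2$. Fix a $y$ for which the first event occurs and the second does not. Since $1-t\le x^{-2}$, for $x\ge x_0$ we have
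\[
F_y(x)\le2^\ell x^{-\ell/5}\le x^{-\ell/10}\le x^{-k-2}.
\]
Thus $\int_0^\infty x^kF_y(x)\,dx\le C_k$.

Since $y\notin\mathcal C^\perp$, the sign $(-1)^{y\cdot c}$ splits $\mathcal C$ into two sets of size $M$. Let the $v_i^\pm$ be their images under $c\mapsto v_c=\ell^{-1/2}((-1)^{c_1},\ldots,(-1)^{c_\ell})$. Then $\langle v_c,v_{c'}\rangle=1-2|c-c'|/\ell\le4/5$ for $c\ne c'$, and $\|v_c-v_{c'}\|^2=4|c-c'|/\ell$. It follows that $\|\lambda\|_\sigma^2=2M^{-1}F_y(\sqrt\ell\,\sigma)$. A change of variables completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
By the embedding theorem of \citet{assouad1983}, there are $q_1=q_1(d,\beta)$ and $\Phi:[0,1]^d\to\R^{q_1}$ with $\Phi(0)=0$ and
\[
c\|u-u'\|^\beta\le\|\Phi(u)-\Phi(u')\|\le C\|u-u'\|^\beta.
\]
For $\beta=1$ take the identity.

\emph{Construction.} Let $j$ and $J$ be positive integers, to be chosen below. Apply Lemma~\ref{lem:code} with $\ell=2(dj+1)$, so that $M=2^{dj}$. Put $h=1/(2^{j+1}J)$ and $r=h^\beta$.

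Divide $[0,1]^d$ into blocks of side $1/J$, and further into cells of side $h$. The core of a block is the subcube of side $1/(2J)$ at its lower corner. Each core consists of $M$ cells, which we number $1,\ldots,M$. Put $v^\pm(u)=v_i^\pm$ on cell $i$ of every core, and $v^\pm(u)=0$ outside the cores.

Let $\zeta:[0,1]\to[0,1]$ be the continuous function that equals $i/J$ on $[i/J,(i+1/2)/J]$ for $0\le i<J$ and has slope two elsewhere. We apply it to vectors coordinatewise. Let $z(u)\in[0,1/2]^d$ have coordinates $\dist(u_i/h,\mathbb Z)$, and put $b(z)=\min_iz_i$. Define
\[
g^\pm(u)=\Big(\Phi(\zeta(u)),\ r\Phi(z(u)),\ r\,b(z(u))\,v^\pm(u)\Big)\in\R^{2q_1+\ell}.
\]

The first two components are $\beta$-H\"older with constant $C$. The map $b(z(u))v^\pm(u)$ vanishes on cell boundaries, is $1/h$-Lipschitz, and has norm at most $1/2$. So the third component is $\beta$-H\"older with constant one. Extend $g^\pm$ to $\R^d$ by projection onto the cube. After multiplication by a constant depending only on $d$ and $\beta$, both maps satisfy Condition~\ref{c:generator}. This factor changes only constants, and we omit it. Let $P^\pm$ be the law of $g^\pm(U)$, with $U$ uniform on the cube.

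\emph{Separation.} With probability $4^{-d}$, the point $U$ lies in a core and $b(z(U))\ge1/4$. The third component of $g^+$ always lies on one of the rays through the $v_i^+$, and each $v_i^-$ is at distance at least $3/5$ from these rays. On this event, therefore,
\begin{equation}\label{eq:gap}
\dist(g^-(U),\supp P^+)\ge3r/20.
\end{equation}

\emph{Energy.} The two maps agree outside the cores. Given that $U$ lies in a core, its block, its cell number and $z(U)$ are independent and uniform. Hence
\[
P^+-P^-=2^{-d}\,\mu\otimes\int\delta_{r\Phi(z)}\otimes\lambda^{(rb(z))}\,dz.
\]
Here $\mu$ is uniform on the points $\Phi(i/J)$ with $i\in\{0,\ldots,J-1\}^d$, $dz$ is the uniform law on $[0,1/2]^d$, and $\lambda^{(\rho)}$ is $\lambda$ dilated by $\rho$. The lower bound on the increments of $\Phi$, together with $J^{-d}=2^dMr^k$, gives
\begin{gather*}
\|\mu\|_\sigma^2\le J^{-d}\sum_{i\in\mathbb Z^d}e^{-c\|i/J\|^{2\beta}/\sigma^2}\le C(Mr^k+\sigma^k),\\
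\sup_z\int e^{-r^2\|\Phi(z)-\Phi(z')\|^2/(4\sigma^2)}\,dz'\le C\min\{1,(\sigma/r)^k\}.
\end{gather*}
The product of these two bounds is at most $CM\sigma^k$. The Gaussian kernel factorizes over the three components. Also, the kernel inner product of $\lambda^{(\rho)}$ and $\lambda^{(\rho')}$ is at most $(\|\lambda\|_{\sigma/\rho}^2+\|\lambda\|_{\sigma/\rho'}^2)/2$. Consequently
\[
\|P^+-P^-\|_\sigma^2\le CM\sigma^k\int\|\lambda\|_{\sigma/(rb(z))}^2\,dz.
\]
Integrating in $\sigma$, and using \eqref{eq:mixture}, Lemma~\ref{lem:code} and $b\le1$,
\begin{equation}\label{eq:smallenergy}
\D^2(P^+,P^-)\le C_1(r/\sqrt\ell)^{k+1}.
\end{equation}

\emph{Parameters.} Take
\[
j=\Big\lfloor\min\Big\{\frac{q-2q_1-2}{2d},\ \frac{\log_2(1/\Delta)}{2\beta(k+1)}\Big\}\Big\rfloor.
\]
For $q\ge q_0$ and $\Delta\le\Delta_0$, the integer $\ell$ is large enough for Lemma~\ref{lem:code}, satisfies $2q_1+\ell\le q$, and is of order $\min\{q,\log(1/\Delta)\}$. Put $r^*=\sqrt\ell\,(\Delta/C_1)^{1/(k+1)}$. The choice $J=1$ gives $r\ge\Delta^{1/(2k+2)}/2$, which exceeds $r^*$ if $\Delta_0$ is small enough. Let $J$ be the least integer for which $r\le r^*$. Then $J\ge2$ and $r\ge r^*/2$. Now \eqref{eq:smallenergy} gives $\D^2(P^+,P^-)\le\Delta$, and \eqref{eq:gap} gives \eqref{eq:separation}. The last assertion follows from part (a) and the test function $\dist(\cdot,\supp P^+)$.
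\end{proof}

\subsection{Proofs of Theorems~\ref{thm:network}--\ref{thm:reverse}}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
We first show that, with an absolute constant,
\begin{equation}\label{eq:uniform}
\E\sup_{g\in\mathcal G}|\hat{\mathcal L}(g)-\mathcal L(g)|\le C(V\log n/n)^{1/2}.
\end{equation}
Orthogonal projections preserve the form of the networks. By projecting the responses and the generators and applying Fatou's lemma, we may assume $q<\infty$.

Let $Z\sim N(0,I_q)$ and $T=(2\log n)^{1/2}$, and let $[t]$ denote $t$ clipped to $[-T,T]$. We have $\|u-v\|=(\pi/2)^{1/2}\E|\langle Z,u-v\rangle|$, and $\E(|\langle Z,u\rangle|-T)_+\le1/n$ for $u\in\B$. Thus
\[
\Big|\,\|u-v\|-(\pi/2)^{1/2}\,\E\big|[\langle Z,u\rangle]-[\langle Z,v\rangle]\big|\,\Big|\le3/n\qquad(u,v\in\B).
\]
For every $Z$ and every $g\in\mathcal G$, the function $\langle Z,g\rangle$ belongs to $\mathcal F$. It is therefore enough to bound, for fixed $Z$ and a fixed pair $j\ne j'$, the empirical process indexed by the functions
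\[
\big|[\langle Z,Y\rangle]-[f(X,\eps)]\big|-\tfrac12\big|[f(X,\eps)]-[f(X,\eps')]\big|,\qquad f\in\mathcal F.
\]
These are bounded by $2T$, and clipping does not increase the pseudo-dimension. Their uniform $L^2$ entropy at radius $\eta T$, for $\eta\le1$, is thus at most $CV\log(C/\eta)$. The expected supremum of the deviations is then at most $CT(V/n)^{1/2}$ \citep[Theorems 2.6.7 and 2.14.1]{vaart1996}. Averaging over $Z$ and the pairs proves \eqref{eq:uniform}. Since $\D^2\le2W_1$, we also have $\mathcal L(g)-\mathcal L(g^*)\le\E\|g-g^*\|$, and \eqref{eq:oracle} follows.

For the rate, put $1/h=\lceil n^{1/(p+d+2\beta)}\rceil$ and $T'=\lceil L\log n\rceil$. The function
\[
\phi(z)=\big\{1+\min(0,z_1,\ldots,z_{p+d})-\max(0,z_1,\ldots,z_{p+d})\big\}_+
\]
is the nodal function of the standard triangulation of the integer grid. It is a ReLU network of size depending only on $p+d$, it is supported in $[-1,1]^{p+d}$, and its integer translates sum to one \citep{yarotsky2018}. Let
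\[
g(z)=\sum_i\phi(z/h-i)\,g^*(hi),
\]
where $hi$ ranges over the grid points of $[0,1]^p\times[-T',T']^d$. The weights are nonnegative and sum to at most one, so $g$ is $\B$-valued. They sum to one on the box, so $\E\|g-g^*\|\le Ch^\beta+4d/n$.

This architecture has bounded depth and $O\{h^{-p-d}(\log n)^d\}$ weights in its scalar version. A ReLU network of bounded depth with $N$ weights has pseudo-dimension $O(N\log N)$ \citep{bartlett2019}. Hence $V\le Ch^{-p-d}(\log n)^{d+1}$, and \eqref{eq:oracle} gives $\E\,\D^2\le C\Delta_n$. Averaging \eqref{eq:transfer} with $\Delta=\Delta_n$ gives the Wasserstein bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classfree}]
Since $P\in\mathcal Q$, the triangle inequality gives $\D(\hat Q,P)\le2\D(P_n,P)$. Also $\E\,\D^2(P_n,P)=\E\|Y-Y'\|/n\le2/n$ for independent $Y,Y'\sim P$. The upper bound follows from \eqref{eq:transfer} with $\Delta=1/n$.

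For the lower bound, take $P=P^+$ and $P^-$ from the proof of Theorem~\ref{thm:sharp}(b), with $\Delta=c_1/n$. Let $\mathcal Q$ consist of $P$ and all $(P^-+R)/2$, where $R$ is a distribution on $\supp P$. This class is weakly compact and lives on a compact set, so a minimizer exists.

Since $|\zeta(t)-t|\le1/4$, the first component of $g^+$ gives $\E\|Y-Y'\|\ge c_2$, where $c_2$ does not depend on $\Delta$. We can write $n\D^2(P_n,P)=n^{-1}\sum_{i,i'}H(Y_i,Y_{i'})$, where $H$ is the doubly centered version of $-\|y-y'\|$. This variable has mean at least $c_2$. Its second moment is bounded by an absolute constant, because $H$ is bounded and centered in each argument. Take $c_1=c_2/2$. By the Paley--Zygmund inequality, $\D^2(P_n,P)>\Delta$ with probability at least $c$. On this event,
\[
\D\big(P_n,\tfrac12(P^-+P_n)\big)=\tfrac12\D(P_n,P^-)\le\tfrac12\{\D(P_n,P)+\Delta^{1/2}\}<\D(P_n,P),
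\]
so $\hat Q\ne P$. By \eqref{eq:separation}, every other member of $\mathcal Q$ is at Wasserstein distance at least $c\,\omega(1/n)$ from $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Fix $x$ and the training sample. Let $P_s$ and $\hat P_s$ be the true and sampled laws of state $s$. Let $K_s$ and $\hat K_s$ be the true and fitted reverse kernels. Then $\hat P_S=P_S$, $P_{s-1}=P_sK_s$ and $\hat P_{s-1}=\hat P_s\hat K_s$. Comparing the last two laws with $P_s\hat K_s$, and using Condition~\ref{c:reverse} and the convexity of $W_1$,
\[
W_1(\hat P_{s-1},P_{s-1})\le M_sW_1(\hat P_s,P_s)+\int W_1\big(\hat K_s(y,\cdot),K_s(y,\cdot)\big)\,dP_s(y).
\]
The integral is taken under the true law of the state, which is the law that defines $\mathcal L_s$. By \eqref{eq:calibration}, its expectation is at most $C\omega(\Delta_s)$. Iteration and $\D^2\le2W_1$ prove the upper bound.

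For the lower bound, use no covariates and take $Y^2=0$, $Y^1\sim P^+$ and $Y^0=0$. Let $\hat g_{(2)}=g^-$ and $\hat g_{(1)}(y)=\tfrac12\dist(y,\supp P^+)\,e$, where $e$ is a unit vector. The excess risks of these two steps are at most $\Delta$ and zero, respectively. By \eqref{eq:separation}, the output is $\rho e$ for a random $\rho\ge0$ with $\Prob\{\rho\ge c\,\omega(\Delta)\}\ge4^{-d}$. Its distances from the target $\delta_0$ are $W_1=\E\rho$ and $\D^2=2\int_0^\infty\Prob(\rho>t)^2\,dt$. Both are at least a constant times $\omega(\Delta)$.
\end{proof}

\end{document}
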